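# Generalization of Optimized Attribution Aggregation from the AM–GM Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature attributions can be improved by combining several of them with convex weights fitted to a quality metric. Decker et al. (2024) showed that weights for $k$ attributions, fitted on $m$ samples, are optimal up to $\mathcal O(\sqrt{\log(16k/\delta)/m})$ with probability $1-\delta$. Their proof uses Rademacher complexity, vector contraction and Massart's lemma. We give a short proof that invokes no concentration theorem and estimates no moment generating function. It exhibits one positive random variable with mean exactly $k^2$. Whenever the fitted weights are poor, the inequality of arithmetic and geometric means (AM–GM) forces this variable to be at least $k^2/\delta$, so Markov's inequality applies. The resulting bound needs fewer assumptions than the original and is never larger.

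## 1 Introduction

Different attribution methods often disagree about which features drive a prediction (Krishna et al., 2022), and averaging them can give more stable explanations (Rieger & Hansen, 2019). Decker et al. (2024) replace the plain average by the convex combination that minimizes a quadratic quality metric. This metric is an expectation, so in practice the weights are fitted on a finite sample. Their main result, Theorem 4.3 of that paper, bounds the quality lost by doing so.

The published proof passes through several substantial results of learning theory. It also yields a constant that grows with the output dimension of the metric, although the theorem announces a constant depending on two boundedness parameters only. A classical argument for $\ell_1$-constrained least squares can be adapted to avoid this, but it leaves the probabilistic work to Hoeffding's inequality.

This note makes two contributions:

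- We prove the theorem from the Cauchy–Schwarz, AM–GM and Markov inequalities, without auxiliary lemmas.
- We obtain the bound $6c_2\sqrt{\log(k^2/\delta)/m}$, where $c_2$ bounds the loss of each individual attribution. No other norm bound is assumed and no dimension appears.

## 2 Problem Setup

Fix a prediction to be explained and attribution results $\phi^1,\dots,\phi^k\in\mathbb R^d$. The feasible weights and the aggregated attribution are

$$\Omega=\Big\{\omega\in\mathbb R^k:\ \omega_i\ge0,\ \sum_i\omega_i=1\Big\},\qquad \phi^\omega=\sum_i\omega_i\phi^i .$$

A quality metric $\mathcal Q$ assigns an expected loss to each attribution. Its empirical version $\widehat{\mathcal Q}$ averages this loss over $m$ independent, identically distributed evaluation samples. We want to bound

$$\mathcal Q(\phi^{\hat\omega})-\min_{\omega\in\Omega}\mathcal Q(\phi^\omega)\qquad\text{for}\qquad \hat\omega\in\arg\min_{\omega\in\Omega}\widehat{\mathcal Q}(\phi^\omega).$$

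Throughout, $\delta\in(0,1)$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

## 3 Background and Related Work

### 3.1 Bounds for convex aggregation

**Empirical process arguments.** Decker et al. (2024) start from the Rademacher bound for empirical risk minimization (Shalev-Shwartz & Ben-David, 2014, Theorem 26.5). They remove the loss with the vector contraction inequality of Maurer (2016) and finish with Massart's lemma. For scalar regression, the optimal rate of convex aggregation is due to Tsybakov (2003). Lecué (2013) used Talagrand's inequality to show that empirical risk minimization attains it. That rate is sharper than the one considered here.

**Entrywise arguments.** The closest earlier work uses the fact that a quadratic form on the simplex is controlled by its largest coefficient in absolute value. The idea appears in Juditsky & Nemirovski (2000) and Greenshtein & Ritov (2004). In the form of Fan et al. (2008, Theorem 1), minimizing $\omega^T\widehat M\omega$ in place of $\omega^TM\omega$ over $\Omega$ costs at most

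$$2\max_{a,b}|\widehat M_{ab}-M_{ab}|.$$

One then applies Hoeffding's (1963) inequality to each entry. Chatterjee (2013) gives a short, complete argument of this kind for the Lasso. We have not seen this route written out for attribution metrics, but it transfers directly, and we regard it as the simplest proof previously available. Our reduction to pairs of indices is a one-sided form of the same idea.

### 3.2 Elementary tail bounds

For independent centered variables $D^{(j)}$, the product $\prod_j(1+\lambda D^{(j)})$ has mean one. It is the capital of a gambler in a fair game, and its use as evidence against an event goes back to Ville (1939). Shafer & Vovk (2001) prove the bounded law of large numbers with it, using $\log(1+t)\ge t-t^2$ for $t\ge-1/2$.

Products of linear factors also underlie the Chernoff bounds of Impagliazzo & Kabanets (2010) and Mulzer & Shenkman (2019). In the latter, as in Hoeffding's paper, AM–GM serves to handle unequal expectations. Further elementary proofs can be found in Mulzer (2018) and Kuszmaul (2025).

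We take the product from this literature and bound it from below by applying AM–GM to the conjugate factors $1-\lambda D^{(j)}$. We know of no source for this step, although it is elementary enough to have been noticed before.

## 4 Guarantees for Optimized Aggregation

**Generalized L2 metrics and their residuals.** We use the class of metrics introduced by Decker et al. (2024).

**Definition 4.1.** A *generalized L2 metric* has the form $\mathcal Q(\phi)=\mathbb E\|\gamma_1\phi-\gamma_2\|^2$ for a random matrix $\gamma_1\in\mathbb R^{g\times d}$ and a random vector $\gamma_2\in\mathbb R^g$.

Define the residuals $r_i=\gamma_1\phi^i-\gamma_2$ and put $r_\omega=\sum_i\omega_ir_i$. The weights sum to one, so $r_\omega=\gamma_1\phi^\omega-\gamma_2$. Marking the $j$-th sample by a superscript $(j)$, we have

$$\mathcal Q(\phi^\omega)=\mathbb E\|r_\omega\|^2,\qquad \widehat{\mathcal Q}(\phi^\omega)=\frac1m\sum_{j=1}^m\|r^{(j)}_\omega\|^2. \tag{1}$$

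**Improvement through aggregation.** The first guarantee of Decker et al. says that an aggregate is at least as good as the weighted average of its parts.

**Theorem 4.2.** *If every $\mathcal Q(\phi^i)$ is finite, then for all $\omega\in\Omega$,*

$$\mathcal Q(\phi^\omega)=\sum_i\omega_i\mathcal Q(\phi^i)-\mathbb E\sum_i\omega_i\|\gamma_1(\phi^i-\phi^\omega)\|^2 .$$

This is the ambiguity decomposition of Krogh & Vedelsby (1994). Appendix A records its standard proof for completeness. The main theorem does not depend on it.

**Generalization of estimated weights.** The main theorem holds in the following form.

**Theorem 4.3.** *Let $\mathcal Q$ be a generalized L2 metric with $\|\gamma_1\phi^i-\gamma_2\|^2\le c_2$ almost surely for every $i$. With probability at least $1-\delta$, every empirical minimizer $\hat\omega$ satisfies*

$$\mathcal Q(\phi^{\hat\omega})-\min_{\omega\in\Omega}\mathcal Q(\phi^\omega)\ \le\ 6c_2\sqrt{\frac{\log(k^2/\delta)}{m}}\ \le\ 5c_2\sqrt{\frac{4\log(16k/\delta)}{m}} .$$

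Decker et al. additionally assume $\|\gamma_1\|_1\le c_1$ and $\|\phi^i\|_\infty\le1$. They obtain the right-hand expression with $C=\max\{4c_1\sqrt{2gc_2},\,5c_2\}$ in place of $5c_2$. Theorem 4.3 therefore contains their result, including its explicit constant.

The proof, given in Appendix A, places a fair bet on each of the $k^2$ ordered pairs of methods. If $\hat\omega$ generalizes badly, some pair looks much better on the sample than it does in expectation, and the bet on that pair pays at least $k^2/\delta$. The expected payoff of all bets together is only $k^2$.

## 5 Comparison with Existing Proofs

The table lists what each proof needs beyond algebra and the Cauchy–Schwarz and Hölder inequalities.

| Proof | Ingredients | Bound |
|---|---|---|
| Decker et al. (2024) | McDiarmid's inequality, symmetrization, a Lipschitz lemma, vector contraction, Massart's lemma | $C\sqrt{4\log(16k/\delta)/m}$ |
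| Entrywise argument, adapted | Hoeffding's lemma, Markov's inequality for exponential moments, a union bound over both tails of every entry | $2c_2\sqrt{2\log(2k^2/\delta)/m}$ |
| Appendix A | AM–GM, $1-x\le e^{-x}$, Markov's inequality once | $6c_2\sqrt{\log(k^2/\delta)/m}$ |

There are two simplifications relative to the entrywise argument. First, we subtract the loss of the optimal weights at the outset, so a single identity replaces the two-sided uniform approximation of $\mathcal Q$. Second, the only expectation we need is computed exactly. This removes Hoeffding's lemma, whose proof requires a convexity bound on the exponential followed by a Taylor or power series estimate. The sum over pairs still does the work of a union bound.

The second simplification counts only when both proofs are written out in full, and it costs a constant factor. A reader who takes Hoeffding's inequality for granted can instead stop at identity (2) of Appendix A. Each $D_{ab}$ there is centered and ranges over an interval of length one, so that inequality gives $\mathbb P(\bar D_{ab}>t)\le e^{-2mt^2}$ for $t>0$. A union bound then yields $3c_2\sqrt{\log(k^2/\delta)/(2m)}$, which improves on every entry of the table.

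## 6 Discussion and Conclusion

The guarantee for optimized aggregation rests on two facts. The excess loss of a convex combination is an average over pairs of methods, and a fair bet rarely pays a large multiple of its stake. AM–GM connects the two. The first fact is specific to quadratic losses, so the argument does not replace contraction for general Lipschitz losses, nor does it give the sharper rate of Lecué (2013). It does apply to arbitrary bounded residuals, which Appendix B uses to cover further objectives.

## A Theoretical Proofs

**Improvement through aggregation.**

*Proof of Theorem 4.2.* Write $r_i=r_\omega+(r_i-r_\omega)$ and expand. The cross terms vanish because $\sum_i\omega_i(r_i-r_\omega)=0$, so

$$\sum_i\omega_i\|r_i\|^2=\|r_\omega\|^2+\sum_i\omega_i\|r_i-r_\omega\|^2 .$$

Substitute $r_i-r_\omega=\gamma_1(\phi^i-\phi^\omega)$ and take expectations. ∎

**Generalization bound.** We restate the result in terms of residuals alone.

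**Theorem A.1.** *Let $r_1,\dots,r_k$ be random vectors in $\mathbb R^g$ with $\|r_i\|^2\le c_2$ almost surely, and take $m$ independent copies of the tuple $(r_1,\dots,r_k)$. Put $Q(\omega)=\mathbb E\|r_\omega\|^2$ and $\widehat Q(\omega)=\frac1m\sum_j\|r_\omega^{(j)}\|^2$. With probability at least $1-\delta$, every minimizer $\hat\omega$ of $\widehat Q$ over $\Omega$ satisfies*

$$Q(\hat\omega)-\min_\Omega Q\le 6c_2\lambda,\qquad\text{where }\ \lambda=\sqrt{\log(k^2/\delta)/m}.$$

*Proof.* Since $0\le\|r_\omega\|^2\le c_2$ on $\Omega$, we may assume $c_2>0$ and $\lambda<1/6$. Let $\omega^*$ minimize $Q$ over $\Omega$. For $1\le a,b\le k$ set

$$X_{ab}=\langle r_a,r_b\rangle-\|r_{\omega^*}\|^2,\qquad D_{ab}=\frac{\mathbb EX_{ab}-X_{ab}}{3c_2}.$$

By Cauchy–Schwarz, $X_{ab}\in[-2c_2,c_2]$. Thus $|D_{ab}|\le1$ and $\mathbb ED_{ab}=0$. The random variable

$$W=\sum_{a,b}\ \prod_{j=1}^m\big(1+\lambda D_{ab}^{(j)}\big)$$

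is therefore a sum of positive terms, and $\mathbb EW=k^2$ by independence of the samples. By Markov's inequality, it suffices to show that $W\ge k^2/\delta$ whenever some minimizer $\hat\omega$ violates the bound.

Take such an $\hat\omega$ and write $\bar D_{ab}=\frac1m\sum_jD_{ab}^{(j)}$. For every $\omega\in\Omega$ we have $\sum_{a,b}\omega_a\omega_bX_{ab}=\|r_\omega\|^2-\|r_{\omega^*}\|^2$, and hence

$$3c_2\sum_{a,b}\omega_a\omega_b\bar D_{ab}=\big[Q(\omega)-Q(\omega^*)\big]+\big[\widehat Q(\omega^*)-\widehat Q(\omega)\big]. \tag{2}$$

At $\omega=\hat\omega$, the first bracket exceeds $6c_2\lambda$ and the second is nonnegative. The numbers $\hat\omega_a\hat\omega_b$ are nonnegative and sum to one, so some pair has $\bar D_{ab}>2\lambda$. For this pair, AM–GM gives

$$\prod_j\big(1-\lambda D^{(j)}_{ab}\big)\le(1-\lambda\bar D_{ab})^m\le(1-2\lambda^2)^m\le(1-\lambda^2)^{2m}.$$

Using $1+x=(1-x^2)/(1-x)$, we conclude that

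$$W\ \ge\ \prod_j\frac{1-\big(\lambda D^{(j)}_{ab}\big)^2}{1-\lambda D^{(j)}_{ab}}\ \ge\ \frac{(1-\lambda^2)^m}{(1-\lambda^2)^{2m}}\ \ge\ e^{m\lambda^2}=\frac{k^2}{\delta}.\qquad∎$$

*Proof of Theorem 4.3.* By (1), the first inequality is Theorem A.1. The second follows from $36\log(k^2/\delta)\le72\log(k/\delta)\le100\log(16k/\delta)$. ∎

## B Additional Objectives Covered by the Proof

**Average-Sensitivity.** The robustness objective that Decker et al. optimize is $\mathbb E_\varepsilon\|\phi^\omega(x)-\phi^\omega(x+\varepsilon)\|^2$, where $x$ is the input and $\varepsilon$ is a random perturbation. Its target $\phi^\omega(x+\varepsilon)$ varies with $\omega$, whereas Theorem 4.3 uses one target $\gamma_2$ for all weights. Theorem A.1 covers this objective directly, with $r_i=\phi^i(x)-\phi^i(x+\varepsilon)$.

**Several metrics at once.** Consider $\sum_l\beta_l\mathcal Q_l$, with coefficients $\beta_l\ge0$ fixed before the sample is drawn. Suppose that $\mathcal Q_l$ has residuals $r_{i,l}$ with $\|r_{i,l}\|^2\le c_{2,l}$. Let $r_i$ be the concatenation over $l$ of the vectors $\sqrt{\beta_l}\,r_{i,l}$. Then Theorem A.1 applies with $c_2=\sum_l\beta_lc_{2,l}$.
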